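\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A short convergence proof for sparse approximations of
fractional Mat\'ern fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Markov random fields obtained when the reciprocal of a
fractional Mat\'ern spectrum is replaced by a Taylor polynomial.
Roininen, Lasanen, Orisp\"a\"a and S\"arkk\"a proved that their
covariances converge uniformly to a band-limited Mat\'ern covariance.
We give a short proof of this theorem.
We divide the polynomial by the function that it approximates and
differentiate once.
All terms but one cancel, and the remaining term gives positivity,
an integrable majorant and the spectral cut-off.
Finally we apply the same calculation to finite-difference approximations.
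\end{abstract}

\section{Introduction}
\label{sec:intro}

A Mat\'ern field on $\mathbb R^d$ is a stationary zero mean Gaussian field
with spectral density $\sigma^2(\kappa^2+|\xi|^2)^{-\alpha}$, where
$\sigma,\kappa>0$ and $\alpha>d/2$.
When $\alpha$ is an integer, the density is the reciprocal of a polynomial,
and the field has discretisations with sparse precision matrices, see
Lindgren et al.\ 2011 \cite{Lindgren2011}.
Throughout this paper $\alpha>d/2$ is \emph{not} an integer.
For this case, Lindgren et al.\ suggested fitting a polynomial by weighted
least squares, and Bolin and Kirchner 2020 \cite{Bolin2020} developed
rational approximations.

Our subject is the method of Roininen et al.\ 2014 \cite{Roininen2014},
who replace $(\kappa^2+|\xi|^2)^\alpha$ by a Taylor polynomial.
They use the polynomial at all frequencies, although the Taylor series
diverges for $|\xi|>\kappa$.
Their main result, Theorem 4.3 in \cite{Roininen2014}, states that for
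orders of the correct parity the resulting covariances converge uniformly
to the \textit{band-limited Mat\'ern covariance}
\begin{equation}\label{eq:band}
C_X(x,y)=\frac{\sigma^2}{(2\pi)^d}\int_{|\xi|\le\kappa}
\frac{\exp(-i(x-y)\cdot\xi)}{(\kappa^2+|\xi|^2)^\alpha}\,d\xi .
\end{equation}

The difficulty is that the Taylor coefficients eventually alternate in sign.
In \cite{Roininen2014} the polynomial is regrouped into trinomials.
A discriminant calculation shows that the trinomials are non-negative, and
a calculation with ratios of consecutive trinomials shows that their sum
tends to infinity outside the band.
Inside the band, a separate estimate of the Taylor remainder is used.
We know of no other proof in the literature.
Our comparisons and statement numbers refer to the 2014 preprint; we have
not consulted the later journal version.

We replace all of these steps by the computation of one derivative.
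Neither Taylor's theorem nor the convergence of the binomial series is
needed.
The computation itself is classical.
It is the textbook proof of Newton's binomial formula, applied to a partial
sum instead of the full series, and it is a form of the relation between
truncated binomial sums and incomplete beta integrals, see for example
Koornwinder and Schlosser 2008 \cite{Koornwinder2008}.
One of its consequences, the inequality $F_K\ge1$ below, is a case of the
extended Bernoulli inequality of Gerber 1968 \cite{Gerber1968}.
The passage from spectral densities to uniform convergence of covariances
is also standard.
It appears in \cite{Roininen2014} and, for the squared exponential
covariance, in S\"arkk\"a and Pich\'e 2014 \cite{Sarkka2014}.
Our contribution is the observation that this one derivative controls the
approximation on both sides of the cut-off.

We fix the notation in Section \ref{sec:approx} and prove the main theorem
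in Section \ref{sec:taylor}.
In Section \ref{sec:lattice}, which is not needed for that proof, we treat
the lattice approximations and weak convergence.

\section{Approximating the Mat\'ern spectrum}
\label{sec:approx}

Let $a_k=\alpha(\alpha-1)\cdots(\alpha-k+1)/k!$ be the binomial
coefficients.
None of them is zero, and
\begin{equation}\label{eq:rec}
a_0=1,\qquad (k+1)a_{k+1}=(\alpha-k)a_k .
\end{equation}
We call an order $K$ \textit{admissible} if $K=[\alpha]+2J+1$ for an
integer $J\ge0$, where $[\alpha]$ denotes the integer part.
Exactly $2J+1$ of the factors $\alpha,\alpha-1,\dots,\alpha-K$ are then
negative, so that
\begin{equation}\label{eq:sign}
a_{K+1}<0 .
\end{equation}
The approximation of order $K$ in \cite{Roininen2014} is
\begin{equation}\label{eq:trunc}
C_X^K(x,y)=\frac{\sigma^2}{(2\pi)^d}\int_{\mathbb R^d}
\frac{\exp(-i(x-y)\cdot\xi)}
{\sum_{k=0}^K a_k\kappa^{2(\alpha-k)}|\xi|^{2k}}\,d\xi .
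\end{equation}

By the substitution $\xi\mapsto\kappa\xi$, each of \eqref{eq:band} and
\eqref{eq:trunc} equals $\sigma^2\kappa^{d-2\alpha}$ times the corresponding
function for $\kappa=\sigma=1$, evaluated at $(\kappa x,\kappa y)$.
Hence we may assume that $\kappa=\sigma=1$.
For $t\ge0$ we write
\[
P_K(t):=\sum_{k=0}^K a_kt^k,\qquad F_K(t):=\frac{P_K(t)}{(1+t)^\alpha}.
\]
Thus the spectral density in \eqref{eq:trunc} is the Mat\'ern density
$(1+|\xi|^2)^{-\alpha}$ multiplied by $1/F_K(|\xi|^2)$.
We will see that this multiplier is a low-pass filter, whose cut-off
becomes sharp as $K$ grows.

\section{Convergence of the Taylor approximations}
\label{sec:taylor}

We first compare $F_K-1$ with the first omitted term of the series.

\begin{lemma}\label{lem:filter}
Let $K$ be admissible. Then $F_K$ is increasing on $[0,\infty)$, and
\begin{equation}\label{eq:bounds}
\frac{|a_{K+1}|\,t^{K+1}}{(1+t)^{\alpha+1}}
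\le F_K(t)-1\le |a_{K+1}|\,t^{K+1}\qquad\text{for all }t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:rec},
\begin{align*}
(1+u)P_K'(u)-\alpha P_K(u)
&=\sum_{k=0}^{K-1}(k+1)a_{k+1}u^k-\sum_{k=0}^{K}(\alpha-k)a_ku^k\\
&=-(K+1)a_{K+1}u^K .
\end{align*}
Dividing by $(1+u)^{\alpha+1}$ and using \eqref{eq:sign}, we get
\[
F_K'(u)=\frac{(K+1)|a_{K+1}|\,u^K}{(1+u)^{\alpha+1}}\ge0
\qquad\text{for }u\ge0 .
\]
On $[0,t]$ the denominator lies between $1$ and $(1+t)^{\alpha+1}$.
Since $F_K(0)=1$, integration over $[0,t]$ gives \eqref{eq:bounds}.
\end{proof}

\begin{theorem}[Roininen et al.\ \cite{Roininen2014}]\label{thm:main}
Let $\alpha>d/2$ be non-integer and let $\kappa,\sigma>0$.
For every $K=[\alpha]+2J+1$ with integer $J\ge0$, Equation \eqref{eq:trunc}
defines a covariance function with a strictly positive spectral density.
As $J\to\infty$, the functions $C_X^K$ converge to $C_X$ uniformly on
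$\mathbb R^d\times\mathbb R^d$.
\end{theorem}

\begin{proof}
By \eqref{eq:bounds} we have $0<1/F_K\le1$, and $(1+|\xi|^2)^{-\alpha}$ is
integrable because $\alpha>d/2$.
Hence the density in \eqref{eq:trunc} is even, positive and integrable,
which proves the first claim.

By \eqref{eq:rec} we have $|a_{k+1}/a_k|\to1$, so $|a_k|t^k$ tends to $0$
for $0\le t<1$ and to $\infty$ for $t>1$.
Therefore \eqref{eq:bounds} gives
\begin{equation}\label{eq:limit}
\lim_{J\to\infty}\frac{1}{F_K(t)}=
\begin{cases}1,&0\le t<1,\\ 0,&t>1.\end{cases}
\end{equation}
Consequently
\[
\sup_{x,y}\left|C_X^K(x,y)-C_X(x,y)\right|
\le\frac{1}{(2\pi)^d}\int_{\mathbb R^d}
\left|\frac{1}{F_K(|\xi|^2)}-1_{|\xi|\le1}\right|
\frac{d\xi}{(1+|\xi|^2)^\alpha}\longrightarrow0
\]
by dominated convergence, since the absolute value under the integral is at
most $1$ and tends to $0$ whenever $|\xi|\ne1$.
\end{proof}

The proof does not use the growth estimate in Lemma 4.2 of
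\cite{Roininen2014}, but that estimate also follows from \eqref{eq:bounds}.
Indeed, let $N>0$ and let $K\ge N$ be admissible. For $t\ge2$,
\[
P_K(t)\ge\frac{|a_{K+1}|\,t^{K+1}}{1+t}
\ge\frac12\,|a_{K+1}|\,2^K\left(\frac t2\right)^N .
\]
The numbers $|a_{K+1}|2^K$ are positive and tend to infinity, and
$P_K\ge1$ on $[0,\infty)$.
Hence $P_K(t)\ge c(1+t^N)$ for all $t\ge0$, with $c>0$ independent of $K$.
The estimate in \cite{Roininen2014} is the case $N=d/2+1$.

\section{Convergence of the lattice approximations}
\label{sec:lattice}

In this section we discretise on the lattice $h\mathbb Z^d$, where $h>0$.
We keep $\kappa=\sigma=1$, since the scaling in Section \ref{sec:approx}
only replaces $h$ by $\kappa h$.
Let $\Delta_h$ be the nearest-neighbour finite-difference Laplacian.
The symbol of $-\Delta_h$ is
\[
\lambda_h(\xi)=\sum_{p=1}^d\frac{2-2\cos(h\xi_p)}{h^2}
=\sum_{p=1}^d\frac{4\sin^2(h\xi_p/2)}{h^2}.
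\]
For admissible $K$ and $Q_h=(-\pi/h,\pi/h)^d$, we set
\begin{equation}\label{eq:lattice}
\begin{split}
S_{K,h}(\xi)&=\frac{1_{Q_h}(\xi)}{P_K(\lambda_h(\xi))},\\
C_X^{K,h}(x,y)&=\frac{1}{(2\pi)^d}\int_{\mathbb R^d}
\exp(-i(x-y)\cdot\xi)\,S_{K,h}(\xi)\,d\xi .
\end{split}
\end{equation}
At lattice points, $C_X^{K,h}$ is the covariance of the Gaussian field with
the sparse precision matrix $h^dP_K(-\Delta_h)$.
Elsewhere it is the Whittaker--Shannon interpolation of that covariance.
From $F_K\ge1$ and Jordan's inequality $|\sin u|\ge2|u|/\pi$ for
$|u|\le\pi/2$, we obtain an integrable majorant that depends on neither $K$
nor $h$:
\begin{equation}\label{eq:majorant}
0\le S_{K,h}(\xi)\le\left(1+\frac{4|\xi|^2}{\pi^2}\right)^{-\alpha}.
\end{equation}

\begin{theorem}\label{thm:lattice}
For fixed admissible $K$, we have $C_X^{K,h}\to C_X^K$ uniformly as $h\to0$.
If $h_n\to0$ and the admissible orders $K_n$ tend to infinity, at any
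relative rate, then $C_X^{K_n,h_n}\to C_X$ uniformly.
\end{theorem}

\begin{proof}
By \eqref{eq:majorant} and dominated convergence, it suffices to show that
the densities converge almost everywhere.
For each $\xi$ we have $1_{Q_h}(\xi)\to1$ and $\lambda_h(\xi)\to|\xi|^2$ as
$h\to0$, which gives the first claim.
For the second claim, let $|\xi|\ne1$ and fix $t$ strictly between
$|\xi|^2$ and $1$.
For large $n$, the monotonicity of $F_{K_n}$ and \eqref{eq:limit} give
\begin{align*}
1\le F_{K_n}(\lambda_{h_n}(\xi))&\le F_{K_n}(t)\to1
&&\text{if }|\xi|<1,\\
F_{K_n}(\lambda_{h_n}(\xi))&\ge F_{K_n}(t)\to\infty
&&\text{if }|\xi|>1 .
\end{align*}
Hence $S_{K_n,h_n}(\xi)\to(1+|\xi|^2)^{-\alpha}1_{|\xi|\le1}$.
\end{proof}

The first claim is a uniform version of Theorem 5.1 in
\cite{Roininen2014}, where Jordan's inequality is used in the same way.
We have corrected the statement of the preprint in two places.
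The limit for fixed $K$ is printed there as $C_X$ instead of $C_X^K$.
Also, the $k$th power is printed inside the sum over $p$, whereas the symbol
of $(-\Delta_h)^k$ is $\lambda_h^k$; the two expressions agree when $d=1$.

Finally we pass from covariances to distributions on $C(\mathbb R^d)$, with
the topology of uniform convergence on compact sets.
We use the Kolmogorov--Chentsov criterion (Theorem 3.23 and Corollary 16.9
in \cite{Kallenberg2002}): if the variables $X_n(0)$ are tight and
$\mathbf E|X_n(x)-X_n(y)|^q\le c|x-y|^{d+b}$ for all $n,x,y$, with constants
$q,b,c>0$, then the fields $X_n$ have continuous versions whose
distributions are tight on $C(\mathbb R^d)$.
The next result is Theorem 5.2 of \cite{Roininen2014}.
We follow its proof, with a small change that relaxes the condition
$s>(d+1)/2$.

\begin{theorem}\label{thm:weak}
Let $X_n$ be stationary zero mean Gaussian fields on $\mathbb R^d$ with
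spectral densities $S_n(\xi)\le c(1+|\xi|^2)^{-s}$, where $c>0$ and $s>d/2$
do not depend on $n$.
Suppose that their covariances converge pointwise to a function $C$.
Then continuous versions of $X_n$ converge in distribution on
$C(\mathbb R^d)$ to a zero mean Gaussian field with covariance $C$.
\end{theorem}

\begin{proof}
Fix $0<\gamma<\min(2,2s-d)$. Since $1-\cos u\le2|u|^\gamma$,
\[
\mathbf E|X_n(x)-X_n(y)|^2
\le\frac{4|x-y|^\gamma}{(2\pi)^d}\int_{\mathbb R^d}|\xi|^\gamma S_n(\xi)\,d\xi
\le c'|x-y|^\gamma .
\]
The increments are Gaussian, so
$\mathbf E|X_n(x)-X_n(y)|^q\le c_q|x-y|^{\gamma q/2}$ for every $q>0$.
The variances of $X_n(0)$ are bounded, and so the criterion with
$q>2d/\gamma$ gives tightness.
Convergence of the covariances gives convergence of the finite-dimensional
distributions, which identifies the limit.
\end{proof}

By $F_K\ge1$ and \eqref{eq:majorant}, Theorem \ref{thm:weak} applies with
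$s=\alpha$ to each of the limits in Theorems \ref{thm:main} and
\ref{thm:lattice}.

\section{Conclusion}

We have given a short proof that the Taylor approximations of a fractional
Mat\'ern covariance converge uniformly to its band-limited version, in every
dimension and for every non-integer $\alpha>d/2$.
Truncation multiplies the Mat\'ern spectrum by a decreasing filter with
values in $(0,1]$.
The filter is governed by the first omitted Taylor term, which tends to zero
inside the band and to infinity in absolute value outside it.
The same description allows the Taylor order and the lattice step to be
taken to their limits simultaneously.

\end{document}
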